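# PAVER: Optimal Maximum Mean Estimation from Adaptive and Nonstationary Samples, with Applications to Q-Learning and Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning and Monte Carlo tree search (MCTS) estimate the largest of $K$ means from samples that are chosen adaptively and that drift over time. Nguyen, Barrett and Jun showed that, with i.i.d. samples of fixed size, one can match and sometimes beat an oracle that knows the best arm. They left the nonstationary case open. We propose PAVER (Predictable AVERaging). For bounded rewards, any sampling rule and any drift below the true values, it rarely overestimates, and it keeps the oracle rate and its acceleration. Our main result is that PAVER is optimal run by run. Take any Bernoulli instance with means bounded away from 0 and 1, randomly labeled arms, an unknown common learning curve, and any sampling algorithm. Take any equally safe estimator, even one designed for that instance and algorithm. With high probability, PAVER's error over $T$ samples is within a polylogarithmic factor of that estimator's error on the same data. The factor tends to one when the overestimation probability $\delta$ satisfies $\log^6T\ll\log(1/\delta)\ll T$. We give a formula for the optimal error. For gaps with polynomial profile of exponent $\alpha$, it improves the oracle's squared error by the factor $(2+o(1))\alpha^2\log K$.

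## 1 Introduction

In *maximum mean estimation* (MME), a learner sees rewards from $K$ arms and must report the value of the largest mean. The task is solved at every backup of Q-learning and at every node of MCTS. The largest empirical mean overestimates, and this has led to the double estimator (van Hasselt, 2010, 2013), the weighted estimator (D'Eramo et al., 2016) and the maxmin estimator (Lan et al., 2020).

Nguyen et al. (2025) gave the problem a benchmark: the *oracle* that knows the best arm and averages its $N_1$ samples. Their estimator HAVER has mean squared error (MSE) $\tilde O(1/N_1)$. It does better when many arms are nearly optimal, because it averages over them.

Their analysis takes the sample sizes to be fixed and the samples to be i.i.d. Neither holds in the motivating applications. A search algorithm decides what to sample from what it has seen, and the returns of an action improve as the subtree below it is learned. Nguyen et al. (2025) pose nonstationary samples as an open problem. They also do not determine how far the oracle can be beaten. We therefore ask two questions.

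- **Q1:** Can one estimator avoid overestimation, match the oracle and keep the acceleration, under every sampling rule and under drift?
- **Q2:** Can it be as accurate as every competitor that avoids overestimation under these conditions, including one built for the instance and sampling rule at hand?

We answer both with one estimator, PAVER. HAVER groups *arms*, whereas PAVER groups *pulls* according to the record of the arm before the pull. Theorem 4 answers Q1. Theorem 3 gives a lower bound for every competitor, and Theorem 6 shows that PAVER attains it on Bernoulli instances with a common learning curve. Proposition 9 shows that Q2 has a negative answer if every arm may have an arbitrary curve of its own.

The main obstacle is that a competitor who knows the list of means can learn about one arm from the others, by elimination. An adaptive sampling rule can help it do so. We prove that this advantage is negligible for every sampling rule (Proposition 10). This is an adaptive counterpart of a classical comparison in compound decision theory.

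## 2 Problem Definition and Preliminaries

**Notations.** We write $\ell=\log T$, $L=\log(1/\delta)$ and $x_+=\max(x,0)$. The Bernoulli relative entropy is $\mathrm{kl}(p,v)$, and $\mathrm{kl}_+(p,v)=\mathrm{kl}(p,v)\mathbb 1\{p>v\}$. Positive constants $c,C,C_1,\dots$ depend only on the parameter $\beta$ introduced below. The values of $c$ and $C$ may change from line to line.

**The MME problem with adaptive, drifting samples.** The learner receives a log $(I_1,X_1,\dots,I_T,X_T)$ of arms $I_t\in[K]$ and rewards $X_t\in[0,1]$, where $K\le T$. For some filtration, $I_t$ is $\mathcal F_{t-1}$-measurable and $X_t$ is $\mathcal F_t$-measurable. Let $m_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$, and let $N_i$ be the number of pulls of arm $i$. The learner neither controls nor knows the sampling rule. Arm $i$ has a value $\mu_i\in[0,1]$. The target is $\mu^*=\max_i\mu_i$, and the gaps are $\Delta_i=\mu^*-\mu_i$.

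**Assumption 1 (One-sided drift).** For all $t$, $m_t\le\mu_{I_t}$.

This is the drift that arises in planning, where a rollout by an imperfect policy cannot earn more than the optimal value in expectation. Section 5 gives details.

A constant estimator is exact on one instance, so an instance-wise comparison needs a restriction on competitors. We use the one that motivates the MME literature.

**Definition 2 (Safe estimator).** An estimator $\tilde\mu$ is *$\delta$-safe* if $\mathbb P(\tilde\mu>v)\le\delta$ for every $v$ and every process with $m_t\le v$ for all $t$.

**HAVER under adaptive sampling.** HAVER uses the widths $\gamma_i=\sqrt{72\log(KS/N_i)/N_i}$, where $S=T\max_jN_j$. Its pivot $r$ maximizes $\hat\mu_i-\gamma_i$, where $\hat\mu_i$ is the empirical mean. It then pools the arms with $\hat\mu_i\ge\hat\mu_r-\gamma_r$ and $\gamma_i\le\frac32\gamma_r$.

One round of adaptivity removes its acceleration. Let all arms be Bernoulli$(1/2)$. Pull each arm $N$ times, and give $3N$ more pulls to those with empirical mean above $1/2$. With probability tending to one as $K\to\infty$, every $\hat\mu_i$ is within $\gamma_i/8$ of $1/2$. The two widths differ by a factor of at least two, so HAVER pools exactly the promoted arms. Their first $N$ rewards were selected to be large, and the output converges to $1/2+\Theta(1/\sqrt N)$. On the same data, Theorem 4 gives PAVER an error of $\tilde O(1/\sqrt{KN})$.

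## 3 Warmup: A Lower Bound via Forecasts

Let $P$ be any law of a log with binary rewards. It may be a mixture over instances. Let $\mathcal H_{t-1}=\sigma(I_1,X_1,\dots,X_{t-1},I_t)$, and define the *forecast* $f_t=P(X_t=1\mid\mathcal H_{t-1})$. Suppose that $\beta\le f_t\le\mu^*\le1-\beta$ for constants $\beta>0$ and $\mu^*$. Define the random quantities

$$J(\varepsilon)=\sum_{t=1}^T\mathrm{kl}_+(f_t,\mu^*-\varepsilon),\qquad \rho(x)=\min\{\varepsilon\ge0:J(\varepsilon)\ge x\}.$$

The function $J$ is convex with $J(0)=0$. Pinsker's inequality gives $J(\mu^*-\beta/2)\ge\beta^2T/2$, and $J(\varepsilon)\le CT\varepsilon^2$ for $\varepsilon\le\mu^*-\beta/2$. Hence

$$\rho(ax)\le a\rho(x)\ \ (a\ge1),\qquad c\sqrt{x/T}\le\rho(x)\le\mu^*-\beta/2\ \ (x\le\beta^2T/2).\tag{1}$$

**Theorem 3.** Let $\kappa\in(0,1)$ and $C\ell/\kappa^2\le L\le\beta^2T/2$. Every $\delta$-safe estimator satisfies, with $P$-probability at least $1-T^{-2}$,

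$$\mu^*-\tilde\mu\ge(1-\kappa)\rho(L).$$

The proof is in Appendix D. Capping every forecast at $\mu^*-\varepsilon$ gives a drifting process on which a safe estimator must not exceed $\mu^*-\varepsilon$. The quantity $J(\varepsilon)$ measures the evidence in the log against that process.

The forecasts depend on $P$, which the learner does not know. The next section attains the bound without them.

## 4 Matching Every Safe Estimator: PAVER (Predictable AVERaging)

A *block* is a set of rounds whose membership is decided before the reward is seen. We use two kinds, indexed by integers $0\le n<n'\le T$ and $0\le s<s'\le T$.

- The *score block* $B(n,n',s,s')$ contains pulls $n+1,\dots,n'$ of every arm whose first $n$ rewards have their sum in $[s,s')$.
- The *window block* $B_i(n,n')$ contains pulls $n+1,\dots,n'$ of arm $i$.

Only pulls that actually occur are included. A *plan* is either a single window block or a nonempty set of score blocks. In the second case, any two blocks must have disjoint ranges $(n,n']$, or the same range and disjoint intervals $[s,s')$. We write $\bar X_B$ for the average reward in $B$, and set $|B|\,\mathrm{kl}_+(\bar X_B,v)=0$ if $B$ is empty.

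> **Algorithm 1: PAVER**
>
> **Input:** the log and $\delta\in(0,1)$. Set $\tau=\log(8T^5)$.
>
> For $v\in(0,1)$, compute the evidence that the maximum exceeds $v$:
> $$W(v)=\max_{\text{plans }\mathcal P}\ \sum_{B\in\mathcal P}\Big(|B|\,\mathrm{kl}_+(\bar X_B,v)-\tau\Big).$$
>
> **Output:** $\hat\mu=\sup\{v:W(v)\ge L\}$, with $\sup\emptyset=0$.

For fixed $v$, two nested dynamic programs, over $(n,n']$ and over $[s,s')$, compute $W(v)$ in polynomial time. Since $W$ is nonincreasing, bisection finds $\hat\mu$.

**Theorem 4.** PAVER is $\delta$-safe. Under Assumption 1, with probability at least $1-2\delta$,

$$0\le\mu^*-\hat\mu\le\min_{\text{blocks }B\ne\emptyset}\left\{\frac1{|B|}\sum_{t\in B}(\mu^*-m_t)+\sqrt{\frac{2(L+\tau)}{|B|}}\right\}.$$

The proof is in Appendix C. Window blocks give the rate of an oracle that knows both the best arm and the best stretch of its samples. Score blocks pool many arms and give acceleration.

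For optimality we label the arms at random, as is usual for instance-wise bounds in bandits. Otherwise a competitor could simply know where the best arms are.

**Assumption 5 (Common learning curve).** There are $K$ *types* with values $\mu_1,\dots,\mu_K$, and there are numbers $b_1\ge b_2\ge\dots\ge0$. The rewards of type $k$ are independent, and the $j$-th is Bernoulli with mean $\mu_k(j)$, where

$$\operatorname{logit}\mu_k(j)=\operatorname{logit}\mu_k-b_j .$$

All $\mu_k$ and $\mu_k(j)$ lie in $[\beta,1-\beta]$. Types are assigned to arms by a uniformly random bijection. Each $I_t$ is an arbitrary function of the past log and an independent random seed.

This is the model of Rasch (1960) with a monotone curve, and $b\equiv0$ gives stationary arms. The sampling rule may be a fixed design, UCB, Thompson sampling, or a rule that knows the values and the curve.

**Theorem 6.** Under Assumption 5, let $\kappa\in(0,1)$ and $R=C\ell^6/\kappa^3$, and suppose $L+R\le\beta^2T/2$. With probability at least $1-T^{-2}$,

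$$\mu^*-\hat\mu\le(1+\kappa)\,\rho(L+R).$$

Suppose also that $L\ge C\ell/\kappa^2$, and let $F=\frac{1+\kappa}{1-\kappa}\left(1+\frac RL\right)$. Then every $\delta$-safe estimator $\tilde\mu$ satisfies

$$\mathbb P\big(0\le\mu^*-\hat\mu\le F\cdot(\mu^*-\tilde\mu)\big)\ge1-3T^{-2},$$

and consequently $\mathrm{MSE}(\hat\mu)\le F^2\,\mathrm{MSE}(\tilde\mu)+3T^{-2}$.

The proof is in Appendix B. The competitor may depend on the values, the curve and the sampling rule. PAVER uses none of these, nor $\beta$ or $\kappa$. For fixed $\kappa$, the factor $F$ is at most polylogarithmic in $T$. If $\ell^6\ll L\ll T$, letting $\kappa\to0$ slowly gives $F\to1$.

**The case of stationary arms.** Theorem 4 yields an analogue of HAVER's bound in which the sample sizes may be chosen adaptively.

**Corollary 7.** Suppose arm $i$ has i.i.d. rewards with mean $\mu_i$, and arm 1 is optimal. For $n\ge1$, let $u_n=\sqrt{(L+\tau)/(2n)}$ and $Z_n=\sum_{i:\Delta_i\le u_n}(N_i-n)_+$. Under any sampling rule, with probability at least $1-3\delta$, we have $0\le\mu^*-\hat\mu\le\sqrt{2(L+\tau)/N_1}$ and, for all $n$ with $Z_n>0$,

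$$\mu^*-\hat\mu\le\frac1{Z_n}\sum_{i:\Delta_i\le4u_n}(N_i-n)_+\Delta_i+\sqrt{\frac{2(L+\tau)}{Z_n}}.$$

The proof is in Appendix A.1. If every suboptimal gap exceeds $4u_n$, the first term vanishes. All pulls of all optimal arms, after the first $n$ of each, then count toward the rate.

**The case of polynomial gaps.** For the gaps $(i/K)^\alpha$ with $\alpha\ge1$ and $N$ pulls per arm, Nguyen et al. (2025) obtain an MSE of $\tilde O(1/((\alpha\wedge K)N))$. For the sampled version of this profile we find the optimal error, including its constant.

**Corollary 8.** Fix $\alpha>0$ and $0<a<\bar\mu<1$, and let $\sigma^2=\bar\mu(1-\bar\mu)$. Let the arms be stationary Bernoulli with means $\bar\mu-aU_i^\alpha$, where the $U_i$ are i.i.d. uniform on $[0,1]$. Pull each arm $N$ times. Let $K\to\infty$ with $N/\log K\to\infty$, $N=K^{o(1)}$, $\delta\to0$ and $L=K^{o(1)}$. Put

$$\varepsilon_K=\frac{\sigma}{\alpha\sqrt{2N\log K}}.$$

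Then $(\mu^*-\hat\mu)/\varepsilon_K\to1$ in probability. For every $\kappa>0$, every $\delta$-safe estimator has error at least $(1-\kappa)\varepsilon_K$ with probability tending to one.

The proof is in Appendix A.2. The oracle's MSE is asymptotic to $\sigma^2/N$, which exceeds $\varepsilon_K^2$ by the factor $2\alpha^2\log K$. The gain is unbounded even for uniformly distributed means.

**The case of unrelated learning curves.** Theorem 4 allows arbitrary drift. Theorem 6 cannot, even if every arm only improves.

**Proposition 9.** For every $K$ and $\delta\in(0,1/4)$ there is $T=O(K^2\log(K/\delta))$ with the following property. For every $\delta$-safe estimator there is a randomly labeled Bernoulli instance, with nondecreasing means in $[1/8,3/4]$, on which its error is at least $1/4$ with probability at least $1-2\delta$. On that instance, another $\delta$-safe estimator has error $O(\sqrt{L/K})$ with probability at least $1-3\delta$.

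The proof is in Appendix A.3.

**Interpretation of the bound in Theorem 6.** Under Assumption 5, the forecast $f_t$ is an average over $K!$ assignments and depends on the whole log. It can be replaced by a simple formula. Let $\Delta_k(j)=\mu^*-\mu_k(j)$. Let $p_k(n,s)$ be the probability that the first $n$ rewards of type $k$ sum to $s$. Define

$$g(n,s)=\frac{\sum_kp_k(n,s)\,\Delta_k(n+1)}{\sum_kp_k(n,s)}.$$

This is the expected gap of an arm with record $(n,s)$ when the other arms are ignored. Let $n_t$ and $s_t$ be the number and the sum of the rewards of arm $I_t$ before round $t$.

**Proposition 10.** Under Assumption 5, for $0<\kappa\le c$, the following holds with probability at least $1-CT^{-4}$. There are $e_t\ge0$ with $\sum_te_t^2\le C\ell^6/\kappa^2$ such that, for all $t$,

$$|\mu^*-f_t-g(n_t,s_t)|\le C\kappa\,g(n_t,s_t)+e_t .$$

The proof is in Appendix B. Informally, a small optimal error $\rho$ solves

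$$\sum_t\big(\rho-g(n_t,s_t)\big)_+^2\approx2\mu^*(1-\mu^*)L.$$

The useful pulls are those whose arm could already be predicted, from its own record, to lie within $\rho$ of the maximum. Beating the oracle requires many such pulls, but it does not require identifying any arm with confidence.

## 5 Applications

### 5.1 Monte Carlo Tree Search

Consider a finite-horizon Markov decision process with total return in $[0,1]$. Let a search algorithm run $T$ simulations from a root $s_0$, each played to the end with fresh randomness. Let $I_t$ be the first action and $X_t$ the return.

Whatever the tree policy and rollout policy are, $m_t\le Q^*(s_0,I_t)$. Theorem 4 therefore applies with $\mu^*=V^*(s_0)$. The size and depth of the tree enter only through the suboptimality of the rollouts. The block of all rounds recovers the average backup of UCT (Kocsis and Szepesvári, 2006) up to the confidence width. Other blocks discard exploratory actions and early rollouts.

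### 5.2 Q-Learning

Let the discount factor be $\eta$ and let rewards lie in $[0,1-\eta]$. Keep one log per state, and let $V(s)$ be PAVER's output on the log of $s$, computed with the parameter $T$ throughout. After a transition $(s,a,r,s')$, append $(a,r+\eta V(s'))$ to that log. Safety then maintains the assumption that it needs.

**Corollary 11.** Under any behavior policy on a finite state space $\mathcal S$, with probability at least $1-|\mathcal S|\delta$, we have $V\le V^*$ during the first $T$ steps. On this event, every target appended for $(s,a)$ has conditional mean at most $Q^*(s,a)$.

The proof is in Appendix A.4.

## 6 Related Work

**Maximum mean estimation.** The oracle benchmark and the idea of beating it by averaging are due to Nguyen et al. (2025). They allow sub-Gaussian rewards, while we assume bounded ones. Selecting and evaluating with different samples goes back to the double estimator (van Hasselt, 2010). Luedtke and van der Laan (2016) use a sequential form of this idea for optimal treatment values. Shin et al. (2019) study the bias that adaptive sampling causes in sample means.

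The closest estimator that is valid under adaptive sampling is that of Kaufmann et al. (2018). It pools subsets of arms and pays for naming the subset, which costs order $K$ for an unknown constant fraction of the arms. A score block costs $O(\log T)$ however many arms it contains.

For i.i.d. data with Gaussian noise, the scale $1/\sqrt{\log K}$ of Corollary 8 also appears in endpoint estimation (Goldenshluger and Tsybakov, 2004; Brunel et al., 2021). Estimators that rely on stationarity can use moments across pulls (Blischke, 1962) and can then be more accurate. Our lower bound concerns those that remain safe under drift.

**Testing by betting.** The safety proof uses mixture martingales (Robbins, 1970; Waudby-Smith and Ramdas, 2024; Orabona and Jun, 2024) and the type of bound behind universal portfolios (Cover, 1991). Projecting a forecast onto the null one step at a time is also a known principle (Ramdas et al., 2022; Larsson et al., 2025). Theorem 3 is a pathwise use of it. The new step is attaining this bound without knowing the instance.

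**Compound decisions.** Hannan and Robbins (1955), Greenshtein and Ritov (2009), and Han and Niles-Weed (2024) compare random permutations with independent sampling when the observations are fixed in advance. Proposition 10 allows adaptive queries. Its marking step resembles the clone argument of Feldman et al. (2021) in differential privacy.

**Best-arm identification.** Random labeling underlies instance-wise results for best-arm identification (Aronow et al., 2026). Zierahn et al. (2026) and Sahu and Wells (2026) study identification and inference with changing means. In these works the learner chooses the samples.

## 7 Conclusion and Future Work

Adaptive sampling and one-sided drift are compatible with both the oracle rate and its acceleration. Under Assumption 5, the best error of a safe estimator is determined by one-step forecasts, and PAVER attains it for every instance and sampling rule, up to a polylogarithmic additive term in $\log(1/\delta)$. We have not optimized the exponent in $R$, and its true order is open. Our results are theoretical, and the penalty $\tau$ would likely need tuning in practice. Other open directions are low-dimensional families of arm-specific curves and two-player search, where drift has no fixed sign.

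## References

- Aronow, P. M., Kallus, N., and Lopatto, P. (2026). A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
- Blischke, W. R. (1962). Moment estimators for the parameters of a mixture of two binomial distributions. *Ann. Math. Statist.*
- Brunel, V.-E., Klusowski, J. M., and Yang, D. (2021). Estimation of convex supports from noisy measurements. *Bernoulli*.
- Cover, T. M. (1991). Universal portfolios. *Mathematical Finance*.
- D'Eramo, C., Nuara, A., and Restelli, M. (2016). Estimating maximum expected value through Gaussian approximation. *ICML*.
- Feldman, V., McMillan, A., and Talwar, K. (2021). Hiding among the clones. *FOCS*.
- Garsia, A. M. (1973). *Martingale Inequalities*. Benjamin.
- Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statist. Probab. Lett.*
- Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes*.
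- Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
- Hannan, J. F. and Robbins, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Ann. Math. Statist.*
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Kaufmann, E., Koolen, W. M., and Garivier, A. (2018). Sequential test for the lowest mean: from Thompson to Murphy sampling. *NeurIPS*.
- Kocsis, L. and Szepesvári, C. (2006). Bandit based Monte-Carlo planning. *ECML*.
- Lan, Q., Pan, Y., Fyshe, A., and White, M. (2020). Maxmin Q-learning. *ICLR*.
- Larsson, M., Ramdas, A., and Ruf, J. (2025). The numeraire e-variable and reverse information projection. *Ann. Statist.*
- Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.*
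- Nguyen, T. N., Barrett, J., and Jun, K.-S. (2025). HAVER: Instance-dependent error bounds for maximum mean estimation and applications to Q-learning and Monte Carlo tree search. *AISTATS*. arXiv:2411.00405.
- Orabona, F. and Jun, K.-S. (2024). Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Trans. Inf. Theory*.
- Ramdas, A., Ruf, J., Larsson, M., and Koolen, W. M. (2022). Testing exchangeability: fork-convexity, supermartingales and e-processes. *Int. J. Approx. Reason.*
- Rasch, G. (1960). *Probabilistic Models for Some Intelligence and Attainment Tests*.
- Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*
- Sahu, S. and Wells, M. T. (2026). The price of current-effect inference in nonstationary multi-armed bandits. arXiv:2610.29982.
- Shin, J., Ramdas, A., and Rinaldo, A. (2019). Are sample means in multi-armed bandits positively or negatively biased? *NeurIPS*.
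- van Hasselt, H. (2010). Double Q-learning. *NeurIPS*.
- van Hasselt, H. (2013). Estimating the maximum expected value. arXiv:1302.7175.
- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *JRSS B*.
- Zierahn, L., Koolen, W. M., Agrawal, S., Katsimerou, C., and van der Hoeven, D. (2026). Best arm identification for bandits with shifting means. arXiv:2610.10488.

# Appendix

We use three standard facts.

First, let $X_t\in[0,1]$ have conditional means $m_t$, let $a_t$ be predictable, and fix $\theta,x>0$. Hoeffding's lemma and Markov's inequality give, with probability at least $1-e^{-x}$,

$$\sum_ta_t(X_t-m_t)\le\frac\theta8\sum_ta_t^2+\frac x\theta.\tag{2}$$

Second, let $y_t\ge0$ be random variables, not necessarily adapted. For $p\ge1$, the dual form of Doob's inequality (Garsia, 1973) states that

$$\Big\|\sum_t\mathbb E[y_t\mid\mathcal H_{t-1}]\Big\|_p\le p\,\Big\|\sum_ty_t\Big\|_p.\tag{3}$$

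Third, let

$$h_v(x)=\mathrm{kl}(v+x,v)=\int_0^x\frac{x-y}{(v+y)(1-v-y)}\,dy.$$

If $\beta/4\le v\le v'$ and $0\le x\le1-\beta-v'$, this formula gives

$$2x^2\le h_v(x)\le Cx^2,\quad 0\le h_v'(x)\le Cx,\quad h_{v'}(x)\le\big(1+C(v'-v)\big)h_v(x).\tag{4}$$

The log-likelihood ratio of Bernoulli$(v+x)$ to Bernoulli$(v)$ at the observation $X$ is

$$h_v(x)+h_v'(x)(X-v-x).\tag{5}$$

## A PAVER's Corollaries

### A.1 Proof of Corollary 7

The first bound is Theorem 4 with the block $B_1(0,T)$.

By Hoeffding's inequality, except with probability $2KTe^{-L-\tau}\le\delta$, the average of the first $n$ rewards of every arm $i$ is within $u_n$ of $\mu_i$, for all $n\le T$. Consider $B(n,T,s,T)$ with $s=\lfloor n(\mu^*-2u_n)_+\rfloor$. It contains the later pulls of every arm with $\Delta_i\le u_n$, so its size is at least $Z_n$. Every arm in it has $\Delta_i\le3u_n+1/n\le4u_n$. Theorem 4 gives the second bound. ∎

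### A.2 Proof of Corollary 8

We have $\bar\mu-\mu^*=O_P(K^{-\alpha})$ and $\varepsilon_K=K^{-o(1)}$. We may therefore measure gaps from $\bar\mu$. Fix a small $\kappa>0$.

*The posterior gap.* Suppose an arm has $n$ rewards with sum $n\bar\mu+y$. The posterior density of its gap $d\in[0,a]$ is proportional to

$$d^{1/\alpha-1}\exp\big(-y\,u(d)-n\,\mathrm{kl}(\bar\mu,\bar\mu-d)\big),\qquad u(d)=\operatorname{logit}\bar\mu-\operatorname{logit}(\bar\mu-d).$$

Let $G(n,y)$ be its mean. Both $u(d)$ and $\mathrm{kl}(\bar\mu,\bar\mu-d)$ increase with $d$, so $G$ is nonincreasing in each argument.

Suppose $y/\sqrt N\to\infty$ and $n\le N$, and substitute $d=x\sigma^2/y$. For fixed $x$, we have $y\,u(d)\to x$ and $n\,\mathrm{kl}(\bar\mu,\bar\mu-d)\to0$. Also $y\,u(d)\ge4\sigma^2x$. Dominated convergence gives a Gamma$(1/\alpha)$ limit for $x$, and

$$G(n,y)=(1+o(1))\,\sigma^2/(\alpha y).\tag{6}$$

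*Lower bound.* Each partial sum is stochastically dominated by Binomial$(n,\bar\mu)$. By Bernstein's inequality and a union bound over the $KN$ partial sums, with probability tending to one they all have $y\le(1+\kappa/2)\sigma\sqrt{2N\log K}$.

The arms are independent, so $f_t=\bar\mu-G(n_t,s_t-n_t\bar\mu)$. By (6), on this event all forecasts are at most $v=\bar\mu-(1-\kappa)\varepsilon_K$ for large $K$. Such logs have the same probability under the process whose forecasts are capped at $v$. Safety for that process gives $\mathbb P(\tilde\mu>v)\le\delta+o(1)$.

*Upper bound.* Let $n=\lfloor(1-\kappa)N\rfloor$ and $s=\lceil n\bar\mu+(1-\kappa)\sigma\sqrt{2n\log K}\rceil$. An arm has gap at most $1/N$ with probability $K^{-o(1)}$. Given such a gap, its first $n$ rewards sum to $s$ with probability at least

$$\frac{e^{-n\,\mathrm{kl}(s/n,\mu_i)}}{n+1}=K^{-(1-\kappa)^2-o(1)}.$$

Hence $B(n,N,s,T)$ contains at least $K^\kappa$ arms with probability tending to one. Given which arms these are, their gaps are i.i.d. with mean at most $G(n,s-n\bar\mu)\le(1+O(\kappa))\varepsilon_K$. The fluctuation of their average and the width in Theorem 4 are both $o_P(\varepsilon_K)$. Apply Theorem 4 conditionally on the means, and let $\kappa\to0$. ∎

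### A.3 Proof of Proposition 9

Let $r=\lceil C\log(K/\delta)\rceil$ with $C$ a large absolute constant, and pull each arm $Kr+1$ times. Fix $\xi\in\{0,1\}^K$. Type $k$ has mean $1/8$ on its first $(k-1)r$ pulls, and then mean $1/4$ through pull $Kr$. Its value is $1/4+\xi_k/2$, which is also the mean of its last pull.

If $\xi$ is uniformly random, every reward has mean at most $1/2$ given the assignment and the past log. A safe estimator thus exceeds $1/2$ with probability at most $\delta$ on average over $\xi$. At least half of all $\xi$ have weight $|\xi|\ge K/2$, so for one of these the probability is at most $2\delta$. For this $\xi$ we have $\mu^*=3/4$.

A competitor who knows $\xi$ reads each type from the first $Kr$ pulls, by comparing averages over consecutive groups of $r$ pulls with $3/16$. All types are read correctly with probability at least $1-\delta$. It selects the last pull of each arm whose decoded type has $\xi_k=1$. If exactly $|\xi|$ pulls are selected, it outputs their average minus $\sqrt{L/(2|\xi|)}$. Otherwise it outputs $0$. The selection is predictable, so (2) gives both safety and the error bound. ∎

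### A.4 Proof of Corollary 11

Stop at the first step after which some $V(s)$ exceeds $V^*(s)$. Every target up to and including this step was formed with $V\le V^*$. Its conditional mean is therefore at most $Q^*(s,a)\le V^*(s)$.

The first violation cannot occur at a state with $V^*(s)\in\{0,1\}$. For any other state, the process $M$ of Appendix C at level $V^*(s)$, stopped at this time, is a nonnegative supermartingale. A violation at $s$ forces it to reach $1/\delta$. Ville's inequality bounds the probability of this by $\delta$, and we sum over states. ∎

## B PAVER's Theorem 6

Throughout, $\kappa$ is at most a small constant. We prove the first claim with $1+C\kappa$ in place of $1+\kappa$, which suffices after rescaling $\kappa$. The hypotheses of the theorem force $T$ to exceed a large constant, and Proposition 10 is vacuous otherwise.

Partition the pull counts $\{0,\dots,T-1\}$ greedily into *epochs*. An epoch starting at $n_0$ extends over all $n\ge n_0$ with

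$$n-n_0\le\kappa^2n_0/\ell^2\qquad\text{and}\qquad b_{n_0+1}-b_{n+1}\le\kappa b_{n_0+1}+1/T.\tag{7}$$

The first condition ends at most $C\ell^3/\kappa^2$ epochs. Since $b_1\le C$, the second ends at most $C\ell/\kappa$.

For round $t$, let $n_0$ start the epoch containing $n_t$. Let $\bar g_t=g(n_0,s)$, where $s$ is the sum of the first $n_0$ rewards of $I_t$. Proposition 10 and Lemma 12, both proved below, give the following with probability at least $1-CT^{-4}$:

$$|\mu^*-f_t-\bar g_t|\le C_2\kappa\bar g_t+e_t\ \text{ for all }t,\qquad\sum_te_t^2\le C\ell^6/\kappa^2.\tag{8}$$

**Proof of Theorem 6.** Fix a positive multiple $\varepsilon$ of $1/T$ with $v=\mu^*-\varepsilon\ge\beta/4$. Define the predictable numbers

$$\lambda_t=\kappa\varepsilon\left\lfloor\frac{(\varepsilon-(1+C_2\kappa)\bar g_t)_+}{\kappa\varepsilon}\right\rfloor,$$

and let $A=\sum_th_v(\lambda_t)$.

The function $g(n_0,\cdot)$ is nonincreasing (see (11) below). Within an epoch, the rounds that share a positive value of $\lambda_t$ therefore form a score block. These blocks make up a plan with at most $C\ell^3/\kappa^3$ members. For each block, $|B|\,\mathrm{kl}_+(\bar X_B,v)$ is the largest log-likelihood ratio of Bernoulli$(p)$ to Bernoulli$(v)$ over $p\ge v$. By (5),

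$$W(v)\ge A+\sum_th_v'(\lambda_t)(f_t-v-\lambda_t)+\sum_th_v'(\lambda_t)(X_t-f_t)-C\ell^4/\kappa^3 .$$

This also holds if there are no such blocks, since $W(v)\ge-\tau$.

If $\lambda_t>0$, then (8) gives $f_t\ge v+\lambda_t-e_t$. By (4), the first sum is at least $-C\sum_t\lambda_te_t\ge-\kappa A-C\sum_te_t^2/\kappa$. By (2) with $\theta=\kappa$, the second sum is at least $-C\kappa A-5\ell/\kappa$, except with probability $T^{-5}$. Thus

$$W(v)\ge(1-C\kappa)A-C\ell^6/\kappa^3.\tag{9}$$

Next we compare $A$ with $J$. Let $\varepsilon'=(1-(4C_2+1)\kappa)\varepsilon$ and $x_t=(f_t-\mu^*+\varepsilon')_+$. By (8),

$$x_t\le(\varepsilon'-(1-C_2\kappa)\bar g_t)_++e_t.$$

If the first term is positive, then $\bar g_t\le2\varepsilon$, and the term is at most $\varepsilon-(1+C_2\kappa)\bar g_t-\kappa\varepsilon\le\lambda_t$. Hence $x_t\le\lambda_t+e_t$. By (4),

$$h_v(x_t)\le h_v(\lambda_t)+C(\lambda_t+e_t)e_t\le(1+\kappa)h_v(\lambda_t)+Ce_t^2/\kappa .$$

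Since $J(\varepsilon')=\sum_th_{\mu^*-\varepsilon'}(x_t)$, the last inequality in (4) gives $J(\varepsilon')\le(1+C\kappa)A+C\ell^6/\kappa^3$. Together with (9), this yields

$$W(\mu^*-\varepsilon)\ge(1-C\kappa)\,J\big((1-C\kappa)\varepsilon\big)-R.\tag{10}$$

By a union bound, (10) holds for all permitted $\varepsilon$ with probability at least $1-T^{-2}$.

Take the smallest multiple $\varepsilon$ of $1/T$ that is at least $(1-C\kappa)^{-2}\rho(L+R)$, with $C$ as in (10). By (1), $1/T\le\kappa\rho(L+R)$, and this $\varepsilon$ is permitted. By convexity of $J$, the right side of (10) is at least $L$. So $\hat\mu\ge\mu^*-\varepsilon$, which proves the first claim.

By (1), $\rho(L+R)\le(1+R/L)\rho(L)$. Combining this with Theorem 3 and with safety, where now $\delta\le T^{-2}$, proves the comparison. The MSE bound follows because $|\hat\mu-\mu^*|\le1$. ∎

**Proof of Proposition 10.** Give each arm a *tape* of $T$ rewards, drawn in advance according to its type. Its $j$-th pull reads the $j$-th entry. Let $\theta_k=\operatorname{logit}\mu_k$ and $\theta^*=\max_k\theta_k$. Under type $k$, a prefix $y\in\{0,1\}^n$ with sum $s$ has probability

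$$\exp\Big(\theta_ks-\sum_{j\le n}b_jy_j\Big)\Big/z_k(n),\tag{11}$$

where $z_k(n)$ is a normalizing constant. So $g(n,s)$ is the posterior mean of $\Delta_k(n+1)$ given any such prefix, under the uniform prior on types. Raising $s$ tilts this posterior toward larger $\theta_k$, so $g$ is nonincreasing in $s$. The logistic function has slope between $\beta(1-\beta)$ and $1/4$ on the relevant range, so

$$\Delta_k(j)\ge c(\theta^*-\theta_k+b_j),\qquad|\Delta_k(j)-\Delta_l(j)|\le|\theta_k-\theta_l|.\tag{12}$$

*Step 1: cells.* Fix $0\le n<T$ and let $w_n=C_1\sqrt{\ell/(n+1)}$. Split $\{0,\dots,n\}$ into *cells* of $\lceil\kappa/w_n\rceil$ consecutive integers, the last possibly shorter. Each cell has diameter less than $\kappa/w_n$.

Call a type *plausible* for a cell $D$ if the expected sum of its first $n$ rewards is within $4\sqrt{n\ell}$ of $D$. This expected sum has slope at least $n\beta(1-\beta)$ in $\theta$. For $C_1$ large, any two plausible types therefore satisfy $|\theta_k-\theta_l|\le w_n$. For $n=0$ this holds because the $\theta_k$ are bounded.

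Let $\mathcal E_0$ be the event that both of the following hold.

1. Every stretch of $j$ entries of every tape has its sum within $4\sqrt{j\ell}$ of its mean.
2. Every prefix of every tape, of length $n<T$ and sum $s$, has $\sum_kp_k(n,s)\ge T^{-9}$.

The first fails with probability at most $2T^{-29}$, by Hoeffding's inequality. The second fails with probability at most $T^{-7}$, by a union bound over the pairs $(n,s)$.

On $\mathcal E_0$, an arm's own type is plausible for the cell containing its sum. An implausible type has $p_k(n,s)\le2T^{-32}$. Hence, on $\mathcal E_0$, the posterior defining $g$ at any prefix of any tape gives the implausible types total mass at most $1/T$.

*Step 2: marking.* Fix $n$ and a cell $D$ that has a plausible type. Let $s_D=\min D$, and let $\theta_D$ be the smallest plausible $\theta_k$. Consider an arm whose type $k$ is plausible and whose first $n$ tape entries have sum $s\in D$. Using fresh randomness, *mark* it with probability

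$$e^{-(\theta_k-\theta_D)(s-s_D)}\in[e^{-\kappa},1].$$

No other arm is marked. Marks refer to the tapes, whether or not the entries are ever read, and they do not affect the log.

By (11), the probability that type $k$ has prefix $y$ and is marked factors as $q_k\phi(y)$. Here $\phi$ is a distribution that does not depend on $k$. The weight $q_k$ is proportional to $p_k(n,s_D)$ on plausible types and is zero on the others. The set $\mathcal A$ of marked types contains each $k$ independently with probability $q_k$. Put

$$g_D=\frac{\sum_kq_k\Delta_k(n+1)}{\sum_kq_k}.$$

For $s\in D$, the weights $p_k(n,s)$ on plausible types are proportional to $q_k$ times a factor in $[1,e^\kappa]$. So on $\mathcal E_0$, for every $s\in D$ that occurs on a tape,

$$|g(n,s)-g_D|\le C\kappa g_D+1/T.\tag{13}$$

*Step 3: the marked arms form an urn.* Reveal the seed, the set of marked arms, their first $n$ tape entries, and the types and whole tapes of all unmarked arms. This determines $\mathcal A$. By the factorization, all assignments of $\mathcal A$ to the marked arms are equally likely.

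Now run the sampling rule. Whenever a marked arm receives its $(n+1)$-th pull, reveal its type and the rest of its tape. By induction on the rounds, the log so far and the next arm are functions of what has been revealed, and the unrevealed types remain uniformly assigned to the unrevealed arms. After round $T$, reveal the remaining arms in index order.

The types in $\mathcal A$ are thus revealed in uniformly random order, whatever the sampling rule is. Let $\bar\Delta_r$ be the average of $\Delta_k(n+1)$ over the last $r$ types in this order.

Consider a round $t$ with $n_t=n$ and $s_t\in D$. Let $\Gamma_t=\Delta_k(n+1)$ for the type $k$ of $I_t$, so that $\mu^*-f_t=\mathbb E[\Gamma_t\mid\mathcal H_{t-1}]$. Let $\chi_t$ indicate that $I_t$ is marked, and let $r_t$ be the number of unrevealed arms just before the pull. If $\chi_t=1$, then $\Gamma_t$ has mean $\bar\Delta_{r_t}$ given what has been revealed. By the tower property,

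$$d_t:=\mathbb E[\chi_t(\Gamma_t-g_D)\mid\mathcal H_{t-1}]=\mathbb E[\chi_t(\bar\Delta_{r_t}-g_D)\mid\mathcal H_{t-1}].\tag{14}$$

Given the types, tapes and seed, $I_t$ is unmarked with probability at most $\kappa$ if its type is plausible. Therefore

$$|\mu^*-f_t-g_D|\le|d_t|+\kappa(\mu^*-f_t+g_D)+\mathbb P(\mathcal E_0^c\mid\mathcal H_{t-1}).$$

Rearranging gives

$$|\mu^*-f_t-g_D|\le2|d_t|+4\kappa g_D+2\,\mathbb P(\mathcal E_0^c\mid\mathcal H_{t-1}).\tag{15}$$

*Step 4: concentration in the urn.* By (12), the gaps of the plausible types lie in an interval of length $w_n$. Each bound in this step fails with probability at most $T^{-10}$, for a suitable $C$.

Hoeffding's inequality also holds for sampling without replacement (Hoeffding, 1963). It gives $|\bar\Delta_r-\bar\Delta_{|\mathcal A|}|\le Cw_n\sqrt{\ell/r}$.

Let $\nu=\sum_kq_k$. The sum $\sum_k\mathbb 1\{k\in\mathcal A\}(\Delta_k(n+1)-g_D)$ has mean zero, independent terms bounded by $w_n$, and variance at most $\nu w_n^2$. Bernstein's inequality bounds its absolute value by $Cw_n(\sqrt{\nu\ell}+\ell)$. It also gives $\nu\le2|\mathcal A|+C\ell$. Since $|\bar\Delta_{|\mathcal A|}-g_D|\le w_n$ in any case, we obtain $|\bar\Delta_{|\mathcal A|}-g_D|\le Cw_n\sqrt{\ell/|\mathcal A|}$. Hence

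$$(\bar\Delta_r-g_D)^2\le Cw_n^2\ell/r\qquad(1\le r\le|\mathcal A|).\tag{16}$$

Carry out the marking separately for every pair $(n,D)$. Let $\mathcal E$ be the event that $\mathcal E_0$ holds and that (16) holds for all $n,D,r$. Then $\mathbb P(\mathcal E^c)\le T^{-5}$.

*Step 5: summing over cells.* Call a cell *near* if one of its plausible types has $\theta^*-\theta_k\le w_n/\kappa$. In any other cell, (12) shows that every plausible gap is within $C\kappa g_D$ of $g_D$. So $|d_t|\le C\kappa g_D$ there.

For fixed $n$, all near cells meet one interval of length $nw_n/\kappa+8\sqrt{n\ell}$. There are thus at most $C\ell/\kappa^2$ of them.

Let $y_t=\chi_t(\bar\Delta_{r_t}-g_D)^2\le1$ if round $t$ lies in a near cell, and $y_t=0$ otherwise. The marked rounds of one pair $(n,D)$ have distinct values of $r_t$. By (16), on $\mathcal E$,

$$\sum_ty_t\le\sum_{n<T}\frac{C\ell}{\kappa^2}\,w_n^2\,\ell\sum_{r\le K}\frac1r\le\frac{C\ell^5}{\kappa^2}.$$

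Apply (3) to $y_t\mathbb 1_{\mathcal E}$ with $p=4\ell$, and use Markov's inequality. Except with probability $T^{-4}$,

$$\sum_t\mathbb E[y_t\mathbb 1_{\mathcal E}\mid\mathcal H_{t-1}]\le C\ell^6/\kappa^2.$$

Markov's inequality also gives $\sum_t\mathbb P(\mathcal E^c\mid\mathcal H_{t-1})\le1$, except with probability $T^{-4}$.

By (14) and Jensen's inequality, the sum of $d_t^2$ over rounds in near cells is at most $C\ell^6/\kappa^2$. On $\mathcal E_0$, every round lies in a cell with a plausible type. Inequalities (13) and (15) now give the proposition, with

$$e_t=C\big(|d_t|\,\mathbb 1\{\text{the cell of round }t\text{ is near}\}+\mathbb P(\mathcal E^c\mid\mathcal H_{t-1})+1/T\big).\qquad∎$$

**Lemma 12.** Let $n$ lie in the epoch starting at $n_0$. On $\mathcal E_0$, the partial sums $S(\cdot)$ of every tape satisfy

$$|g(n,S(n))-g(n_0,S(n_0))|\le C\kappa\,g(n_0,S(n_0))+C/T.$$

**Proof.** Let $k$ be the type of the tape. By Step 1, both posteriors give mass at least $1-1/T$ to the types $l$ with $|\theta_l-\theta_k|\le w_{n_0}$. For such a type, the log-likelihood ratio of $l$ to $k$ on entries $n_0+1,\dots,n$ is

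$$(\theta_l-\theta_k)\Big(S(n)-S(n_0)-\sum_{j=n_0+1}^n\mu_k(j)\Big)-\sum_{j=n_0+1}^n\mathrm{kl}(\mu_k(j),\mu_l(j)).$$

Each relative entropy is at most $(\theta_l-\theta_k)^2/8$. By (7), the absolute value of the expression is at most

$$4w_{n_0}\sqrt{(n-n_0)\ell}+(n-n_0)w_{n_0}^2\le C\kappa.$$

So the two posteriors, conditioned on these types, agree up to a factor $e^{\pm C\kappa}$. Finally, (7) and (12) give $|\Delta_l(n+1)-\Delta_l(n_0+1)|\le C\kappa\Delta_l(n_0+1)+1/T$. The gaps are nonnegative, so averaging proves the claim. ∎

## C PAVER's Theorem 4

*Safety.* Suppose $m_t\le v$ for all $t$. If $v\ge1$ there is nothing to prove. If $v=0$, all rewards vanish and $\hat\mu=0$. So let $v\in(0,1)$. For $p\in[v,1]$, the weighted AM–GM inequality gives

$$\psi_p(x):=\Big(\frac pv\Big)^{x}\Big(\frac{1-p}{1-v}\Big)^{1-x}\le x\,\frac pv+(1-x)\frac{1-p}{1-v}.$$

The right side is nondecreasing in $x$ and equals $1$ at $x=v$. Hence $\mathbb E[\psi_p(X_t)\mid\mathcal F_{t-1}]\le1$. The blocks of a plan are predictable and disjoint, so

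$$M_u=\sum_{\mathcal P}(4T^4)^{-|\mathcal P|}\prod_{B\in\mathcal P}\frac1{1-v}\int_v^1\prod_{t\in B,\ t\le u}\psi_p(X_t)\,dp$$

is a nonnegative supermartingale. There are at most $2T^4$ blocks, so $M_0\le\sum_{j\ge1}2^{-j}=1$.

At $u=T$, the integrand for a nonempty block is $\psi_p(\bar X_B)^{|B|}$. The function $p\mapsto\psi_p(\bar X_B)$ is concave and nonnegative. It therefore dominates the tent function on $[v,1]$ with the same peak. The normalized integral is thus at least

$$\frac{\max_p\psi_p(\bar X_B)^{|B|}}{|B|+1}\ge\frac{\exp\big(|B|\,\mathrm{kl}_+(\bar X_B,v)\big)}{2T}.$$

This gives $M_T\ge e^{W(v)}$, and the same argument applies to every prefix of the log. If $\hat\mu>v$, then $W(v)\ge L$, and so $M_T\ge1/\delta$. This has probability at most $\delta$.

*Error bound.* Let $x=L+\tau$. Applying Pinsker's inequality to a one-block plan gives $\hat\mu\ge\bar X_B-\sqrt{x/(2|B|)}$.

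For each block and each $j\in[T]$, apply (2) with $a_t=-\mathbb 1\{t\in B\}$ and $\theta=\sqrt{8x/j}$. The total failure probability is at most $2T^5e^{-x}\le\delta$. Taking $j=|B|$ gives

$$\bar X_B\ge\frac1{|B|}\sum_{t\in B}m_t-\sqrt{\frac{x}{2|B|}}.$$

The two bounds, together with safety at $v=\mu^*$, prove the theorem. ∎

## D The Lower Bound of Theorem 3

Fix a multiple $\varepsilon$ of $1/T$ in $[0,\mu^*-\beta/2]$, and let $v=\mu^*-\varepsilon$. Define a law $Q$ on logs as follows. The arm $I_t$ has the same conditional law given the past as under $P$. The reward is Bernoulli with mean $\min(f_t,v)$, where $f_t$ is the same function of the past as under $P$. Safety gives $Q(\tilde\mu>v)\le e^{-L}$.

Let $\Lambda=\log(dP/dQ)$. By a change of measure,

$$P(\tilde\mu>v,\ \Lambda\le L-4\ell)\le e^{L-4\ell}\,Q(\tilde\mu>v)\le T^{-4}.$$

By (5), with $\lambda_t=(f_t-v)_+$,

$$\Lambda=J(\varepsilon)+\sum_th_v'(\lambda_t)(X_t-f_t).$$

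By (4), $\sum_th_v'(\lambda_t)^2\le CJ(\varepsilon)$. So (2) with $\theta=c\kappa$ gives $\Lambda\le(1+\kappa/4)J(\varepsilon)+C\ell/\kappa$, except with probability $T^{-4}$.

Take a union bound over the at most $T$ values of $\varepsilon$, and use $L\ge C\ell/\kappa^2$ and (1). With probability at least $1-T^{-2}$, for all these $\varepsilon$,

$$\mu^*-\tilde\mu<\varepsilon\ \Longrightarrow\ J(\varepsilon)\ge(1-\kappa/2)L\ \Longrightarrow\ \varepsilon\ge(1-\kappa/2)\rho(L).$$

The choice $\varepsilon=0$ shows that $\tilde\mu\le\mu^*$ on this event. For $\varepsilon>\mu^*-\beta/2$, the last inequality holds automatically by (1). Applying the implication to the smallest multiple of $1/T$ above $\mu^*-\tilde\mu$ gives

$$\mu^*-\tilde\mu\ge(1-\kappa/2)\rho(L)-1/T.$$

Finally, (1) gives $\rho(L)\ge c\sqrt{L/T}\ge2/(\kappa T)$, which completes the proof. ∎
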